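\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\Mo}{M_{\mathrm{out}}}

\title{Spatial sorting and the sharp existence horizon\\ in a mean field game with locally averaged human capital}
\author{Claude}
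\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghilli, Gozzi and Zanco introduced a mean field game in which mobile agents benefit from the human capital of their neighbours. For interaction kernels with values in $[\theta,1]$, their existence theorem covers horizons of order $\theta$. We take the interaction to be a local average, so that their two kernels coincide, and the initial capital to be bounded. We show that the optimal horizon, uniformly over the remaining data, is then asymptotic to an explicit constant times $(\log\log\frac1\theta)^{4/3}(\log\frac1\theta)^{-1/3}$. The obstruction is that richer agents choose to move faster, and so dominate sparsely populated regions. For exponential kernels, short-time existence survives without a lower bound. For the Gaussian kernel and a range of preference parameters, we give a smooth economy of initially identical agents which has no equilibrium on any sufficiently short horizon.
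\end{abstract}

\noindent\textbf{Key words}: Mean field games; human capital; spatial spillovers; non-existence; large deviations.

\noindent\textbf{AMS classification}: 35Q89, 91A16, 60F10.

\tableofcontents

\section{Introduction}

People learn from those who live near them, and they choose where to live. Ghilli, Gozzi and Zanco \cite{GGZ} describe this feedback by a Mean Field Game (MFG) in the sense of \cite{HMC,LL}. Each agent controls her position $x$ and her human capital $h$. Her productivity depends on a spatial spillover $F$, the ratio between the capital and the population around her, each weighted by a kernel.

The existence result \cite[Theorem 4.4]{GGZ} requires the kernels to be bounded away from zero. If they take values in $[\theta,1]$, the horizons allowed by formula (41) of that paper are at most a constant times $\theta$. However, the kernels suggested there are regularized indicator functions of balls, for which $\theta$ is an artificial parameter that one would like to send to zero. It is tempting to expect that this is harmless when the two kernels coincide and the initial capital is bounded, because $F$ is then an average of capital levels which start out bounded.

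We determine how much of this expectation is correct. Throughout the paper there is a single kernel $\kappa$ and the initial capital is positive and bounded. Let $\epsilon$ and $\chi$ be the volatilities of position and capital, and let $|K|$ be the length of the interval of admissible velocities. Let $T^*(\theta)$ be the largest time up to which the MFG is solvable for all normalized data with $\theta\le\kappa\le1$ (see Subsection~\ref{ss:system}). Our main result, Corollary~\ref{cor:main}, is
\begin{equation}\label{eq:main}
T^*(\theta)\sim\left(\frac{\epsilon^2}{648\,\chi^4|K|^2}\,
\frac{(\log\log\frac1\theta)^4}{\log\frac1\theta}\right)^{1/3}
\qquad\text{as }\theta\to0 .
\end{equation}
Thus, in this class, the power of $\theta$ in \cite{GGZ} can be replaced by a power of its logarithm (Theorem~\ref{thm:ex}), and not even the constant in \eqref{eq:main} can be improved (Theorem~\ref{thm:ball}). The extremal examples use a regularized ball, and their data, including the radius, depend on $\theta$. If moving costs are required to be nonnegative, we obtain \eqref{eq:main} up to a factor $2^{2/3}$, and exactly when $0$ is an endpoint of $K$.

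The obstruction also occurs for fixed data. Theorem~\ref{thm:ex} gives short-time existence for $\kappa(z)=e^{-|z|}$. For $\kappa(z)=e^{-z^2/2}$, Theorem~\ref{thm:gauss} exhibits an economy with linear production, quadratic moving cost and a Dirac initial distribution which has no equilibrium for any small $T>0$. Here we need the elasticity of utility with respect to own capital to be at most $1/3$. Hence the lower bound on the kernel cannot simply be dropped from the local existence theory.

The following computation explains \eqref{eq:main}. Put $L=\log\frac1\theta$. A group of agents can dominate a local average only if its mass exceeds $\theta$. In time $T$, such a group can be carried by the noise to a distance $R\approx\epsilon\sqrt{2TL}$. Rich agents gain more from a good location, so they move faster, and this multiplies their chance of arriving there by as much as $e^{|K|R/\epsilon^2}$. On the other hand, the chance of reaching capital $1/T$ by luck is about $e^{-(\log T)^2/(2\chi^2T)}$. When the first factor wins, the agents at the edge of the population have capital above $1/T$, and investment by their neighbours explodes before time $T$. Equating the two exponents gives \eqref{eq:main}.

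The main difficulty is that agents are forward looking. They anticipate the growth at the edge, and this could change their velocities and cancel the sorting. We rule this out by a priori estimates which hold in every equilibrium.

The closest earlier work is \cite{GGZ}, from which we take the model but no results. A related epidemiological model is studied in \cite{GRZ}. Existence on every finite horizon is proved in \cite{SA} for a different, deterministic model of human capital, whose dynamics have linear growth uniformly in the distribution. Non-existence in MFGs is known for a linear-quadratic game with particular parameters \cite[Section 7]{La}, for some first order games \cite{BN}, and for strongly aggregating local couplings on long horizons \cite{CG}. We are not aware of an earlier sharp estimate in $\theta$, or of a non-existence result based on sorting. Our tools are classical. They are the fixed point scheme and the logarithmic change of variable also used in \cite{GGZ}, first order conditions as in the stochastic maximum principle \cite{YZ}, a weighted-mean blow-up argument in the spirit of Kaplan \cite{Ka}, and the theorems of Schilder and Varadhan \cite{DZ}. Sharp bounds on the effect of a bounded drift on Brownian transition probabilities are due to Qian and Zheng \cite{QZ}.

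Section~\ref{sec:model} sets up the model. Section~\ref{sec:prel} collects the estimates on the interaction term, on the control problem and on sorting. The theorems are stated and proved in Section~\ref{sec:MFG}.

\section{The model and the assumptions}\label{sec:model}

We write $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. The space $\mathcal P_2$ consists of the probability measures on $\R\times\R_+$ with finite second moment, with the Wasserstein distance. Stochastic bases satisfy the usual conditions, and $\E_t$ is the conditional expectation given $\mathcal F_t$.

\subsection{The economic model}

The following \emph{parameters} are fixed once and for all: $\epsilon,\chi,\zeta,\rho>0$, $\gamma,\sigma\in(0,1)$, and an interval $K=[k_-,k_+]\ni0$ of length $|K|>0$. Up to a reflection of space, $k_+\ge|k_-|$. We set
\[
\eta=(1-\gamma)(1-\sigma),\qquad \beta=\gamma(1-\sigma),\qquad\text{so that}\quad \eta+\beta+\sigma=1 .
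\]
The \emph{data} are a production function $f$, an amenity $A$, a moving cost $a$, a kernel $\kappa$ and an initial law $\mu_0$.

\begin{assumption}\label{ass}
The function $f\colon\R_+\to\R_+$ is increasing and $L_f$-Lipschitz, with $f(0)=0$. The function $A$ is Lipschitz, with $0<\underline A\le A\le\overline A$. The function $a\colon K\to\R$ is continuous and strictly convex, with $a(0)=0$. The kernel $\kappa\colon\R\to(0,1]$ is even and Lipschitz. The law $\mu_0\in\mathcal P_2$ is concentrated on $\R\times(0,\bar h]$ for some $\bar h<\infty$.
\end{assumption}

Given a flow $\mu(\cdot)$ in $\mathcal P_2$, the spillover is $F=N_1/N_2$, where
\[
N_1(t,x)=\int\kappa(x-y)\,h\,\mu(t;\mathrm dy,\mathrm dh),\qquad
N_2(t,x)=\int\kappa(x-y)\,\mu(t;\mathrm dy,\mathrm dh).
\]
This is the case $\eta_1=\eta_2=\kappa$ in the notation of \cite{GGZ}. An agent chooses predictable controls $(v,s)$ with values in $K\times[0,1]$. Her state solves
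\begin{equation}\label{eq:state}
\mathrm dx_t=v_t\ud t+\epsilon\ud Z_t,\qquad
\mathrm dh_t=\big(s_tf(h_t)F(t,x_t)-\zeta h_t\big)\ud t+\chi h_t\ud W_t ,
\end{equation}
where $(Z,W)$ is a standard planar $\{\mathcal F_t\}$-Brownian motion and $(x_0,h_0)$ is $\mathcal F_0$-measurable with law $\mu_0$. She maximizes
\[
J=\E\int_0^Te^{-\rho t}\big(U(t,x_t,h_t,s_t)-a(v_t)\big)\ud t,\qquad
U(t,x,h,s)=\frac{A(x)^{1-\sigma}F(t,x)^\beta\big((1-s)f(h)\big)^\eta}{1-\sigma}.
\]

\begin{definition}\label{def:eq}
An equilibrium on $[0,T]$ consists of a stochastic basis, a flow $\mu(\cdot)$ with bounded second moments, and controls $(v,s)$, such that $\mu(t)$ is the law of $(x_t,h_t)$ for every $t$, and $J$ is finite and maximal among all controls on that basis when $F$ is kept fixed.
\end{definition}

\subsection{The Mean Field Game system}\label{ss:system}

Let $H_0(p)=\max_{v\in K}\{pv-a(v)\}$ and
\[
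H_1(t,x,h,q)=\max_{s\in[0,1]}\big\{(sf(h)F(t,x)-\zeta h)q+U(t,x,h,s)\big\}.
\]
The Hamilton--Jacobi--Bellman (HJB) and Fokker--Planck (FP) equations of \cite{GGZ} are
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tV+\rho V=H_0(D_xV)+H_1(t,x,h,D_hV)+\frac{\epsilon^2}2D^2_{xx}V+\frac{\chi^2}2h^2D^2_{hh}V,\\[2pt]
\partial_t\mu=\frac{\epsilon^2}2D^2_{xx}\mu+\frac{\chi^2}2D^2_{hh}(h^2\mu)
-D_x\big(H_0'(D_xV)\mu\big)-D_h\big(D_qH_1(t,x,h,D_hV)\mu\big),\\[2pt]
\mu(0)=\mu_0,\qquad V(T,\cdot)=0 .
\end{cases}
\end{equation}

\begin{definition}\label{def:sol}
A pair $(V,\mu)$ is a solution of \eqref{eq:MFG} if it attains the initial and terminal data and
\begin{enumerate}
\item $V$ is continuous on $[0,T]\times\R\times\R_+$, with $0\le V\le C(1+h)$ for some $C$;
\item $V\in C^{1,2}((0,T)\times\R\times\R_{++})$ solves the HJB equation;
\item $\mu\in C([0,T];\mathcal P_2)$ solves the FP equation against test functions in $C^\infty_c([0,T]\times\R\times\R_+)$.
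\end{enumerate}
On $\{h=0\}$ the drift in $h$ is zero, and the drift in $x$ may be any Borel function with values in $K$.
\end{definition}

\begin{remark}
This differs from \cite[Definition 2.3]{GGZ} in two ways. We make explicit the bounds on $V$ and the continuity of $\mu$; these hold in the construction of \cite{GGZ}, where $V$ is the value function. We also do not ask for derivatives of $V$ at $h=0$. That boundary carries no mass, and for $f(h)=h$ the value function has infinite slope there.
\end{remark}

We let $T^*(\theta)$ be the supremum of the times $T_1$ such that \eqref{eq:MFG} has a solution for every $T\le T_1$ and for all data satisfying Assumption~\ref{ass} with $\kappa\ge\theta$, $L_f\le1$ and $\bar h\le1$. For $k>0$ and small $\theta$ we put
\[
T_k(\theta)=\left(\frac{\epsilon^2(\log L)^4}{648\,\chi^4k^2L}\right)^{1/3},\qquad L=\log\frac1\theta .
\]
If $T=\nu T_k(\theta)$ with $\nu>0$ fixed, then $\ell:=\log\frac1T\sim\frac13\log L$ as $\theta\to0$. Since $648=8\cdot3^4$, it follows that
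\begin{equation}\label{eq:balance}
2\chi^2T\,\frac{k\sqrt{2TL}}{\epsilon}\sim\nu^{3/2}\ell^2 .
\end{equation}
Finally, we use the shorthands $M(t)=\E h_t$ and $\hat h_t=\exp\big(\chi W_t-(\zeta+\frac{\chi^2}2)t\big)$.

\section{Preliminary results}\label{sec:prel}

\subsection{An estimate on the interaction coefficient}

The largest advantage that sorting can give to a neighbourhood is measured by
\[
\Gamma_T=\sup\frac{\E[\kappa(z-x_t)e^{\chi W_t}]}{\E[\kappa(z-x_t)]},
\]
where the supremum runs over $t\le T$, $z\in\R$, and all bases, initial positions and controls $v$.

\begin{lemma}\label{lem:Gamma}
\begin{enumerate}
\item Let $\kappa\ge e^{-L}$ with $L>0$, and set $B=|K|\sqrt{2TL}/\epsilon$ and $q=1+B/(4L)$. Then
\[
\log\Gamma_T\le\chi\sqrt{2qTB}+q\chi^2T/2 .
\]
\item If $\log\kappa$ is $\lambda$-Lipschitz, then $\Gamma_T\le4\exp\big((2\lambda k_++\lambda^2\epsilon^2+\chi^2/2)T\big)$.
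\end{enumerate}
\end{lemma}

\begin{proof}
1. By Girsanov's theorem there is a measure $\Q$ under which the drift of $x$ is the midpoint of $K$, and $W$ is a Brownian motion independent of $x$. The Girsanov integrand is bounded by $|K|/(2\epsilon)$, and
\[
\frac{|K|^2T}{8\epsilon^2(q-1)}=\frac B4 .
\]
H\"older's inequality therefore gives $\E X\le e^{B/4}(\E_\Q X^q)^{1/q}$ for every $X\ge0$, and the same inequality with $\P$ and $\Q$ exchanged. Take $X=\kappa(z-x_t)\in[e^{-L},1]$ and $n\ge1$. Using both inequalities and independence under $\Q$,
\[
\E[Xe^{n\chi W_t}]\le e^{B/4+qn^2\chi^2T/2}(\E_\Q X)^{1/q}\le e^{B/2+qn^2\chi^2T/2}(\E X)^{1/q^2}.
\]
Moreover $(\E X)^{1/q^2-1}\le e^{2(q-1)L}=e^{B/2}$. By Jensen's inequality,
\[
\log\frac{\E[Xe^{\chi W_t}]}{\E X}\le\frac1n\log\frac{\E[Xe^{n\chi W_t}]}{\E X}\le\frac Bn+\frac{qn\chi^2T}2 .
\]
It remains to choose $n=1+\sqrt{2B/(q\chi^2T)}$.

2. We have $|\log\kappa(z-x_t)-\log\kappa(z-x_0)|\le\lambda(k_+T+\epsilon|Z_t|)$, and $x_0,Z_t,W_t$ are independent. The claim follows from $1/\E e^{-\lambda\epsilon|Z_t|}\le\E e^{\lambda\epsilon|Z_t|}\le2e^{\lambda^2\epsilon^2T/2}$.
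\end{proof}

\subsection{The Hamilton--Jacobi--Bellman and Fokker--Planck equations}

Given constants $\bar\Phi$ and $(c_n)_{n\ge1}$, let $\cQ$ be the set of functions $\Phi\colon[0,T]\times\R\to[0,\bar\Phi]$ such that
\[
|\Phi(t,x)-\Phi(t',x')|\le c_n\big(|t-t'|^{1/2}+|x-x'|\big)\qquad\text{for }|x|,|x'|\le n .
\]
It is convex, and compact for locally uniform convergence.

\begin{lemma}\label{lem:HJB}
Replace $F$ by $\Phi\in\cQ$ in the control problem. Its value function, discounted to the current time, satisfies points 1 and 2 of Definition~\ref{def:sol}. The feedback which maximizes the Hamiltonians defines a process, unique in law, and this law depends continuously on $\Phi$ in total variation.
\end{lemma}

\begin{proof}
For $\tilde V(t,x,y)=V(t,x,e^y)$ the HJB equation becomes
\[
-\partial_t\tilde V=\tfrac{\epsilon^2}2D^2_{xx}\tilde V+\tfrac{\chi^2}2D^2_{yy}\tilde V+\mathcal H(t,x,y,\tilde V,D\tilde V).
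\]
As $e^{-y}f(e^y)\le L_f$, the function $\mathcal H$ is globally Lipschitz in its last two arguments. It is locally H\"older continuous in all its arguments, and $|\mathcal H(t,x,y,0,0)|\le C(1+e^y)$. These bounds are uniform on $\cQ$.

In the norm $\sup|\cdot|/(1+e^y)$ the heat semigroup is bounded on $[0,T]$, and its gradient at time $t$ has norm at most $Ct^{-1/2}$. Picard iteration in Duhamel's formula thus gives a unique mild solution with $|\tilde V|+|D\tilde V|\le C(1+e^y)$. The same formula shows that $\tilde V$ and $D\tilde V$ are locally H\"older continuous, uniformly on $\cQ$. So the source term is locally H\"older continuous, and $\tilde V\in C^{1,2}$ by the regularity of heat potentials \cite[Chapter 1]{Fr}. By the Ascoli--Arzel\`a theorem and uniqueness, $(\tilde V,D\tilde V)$ depends continuously on $\Phi$, locally uniformly.

The maximizer $v$ is unique. The maximizer $s$ is unique when $f(h)\Phi>0$, and does not affect the drift otherwise. Hence the feedback drift of $(x,\log h)$ is bounded and continuous, and it converges pointwise when $\Phi$ converges. Girsanov's theorem gives weak existence and uniqueness. It also shows that the relative entropy of the laws tends to zero, which gives continuity in total variation.

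Since $\E\sup_th_t^2<\infty$ for every control, It\^o's formula identifies $V$ with the value function. In particular
\[
0\le V(t,x,h)-H_0(0)\int_t^Te^{-\rho(u-t)}\ud u\le Ch^\eta ,
\]
where $H_0(0)\ge0$. This proves point 1.
\end{proof}

\begin{lemma}\label{lem:verif}
If $(V,\mu)$ solves \eqref{eq:MFG}, then $\mu$ is the flow of an equilibrium.
\end{lemma}

\begin{proof}
The function $F$ is locally bounded. The drift in $h$ is $\bar sf(h)F-\zeta h$, where $\bar s$ is the maximizer in $H_1$. By approximation we may test the FP equation with $h\phi(x/n)$, where $\phi\ge0$ is a cut-off function. Letting $n\to\infty$ shows that the nonnegative function $\bar sf(h)F$ is integrable for $\mu(t)\ud t$. So all coefficients of the FP equation are integrable.

The superposition principle \cite[Theorem 2.5]{Tr} states that a narrowly continuous probability solution of an FP equation with integrable coefficients is the flow of marginals of a solution of the martingale problem. We obtain a weak solution of \eqref{eq:state} with the feedback controls and marginals $\mu(t)$. Along each path $\bar sf(h)F/h$ is bounded, so $h_t>0$ for all $t$.

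Let $\tau_n\le T$ be the exit times from an increasing sequence of compact sets exhausting $\R\times\R_{++}$. For any control, It\^o's formula gives
\[
\E\Big[e^{-\rho\tau_n}V(\tau_n,x_{\tau_n},h_{\tau_n})+\int_0^{\tau_n}e^{-\rho t}(U-a)\ud t\Big]\le\E V(0,x_0,h_0),
\]
with equality for the feedback. Since $V\ge0$ and $U\ge0$, we get $J\le\E V(0,x_0,h_0)$. For the feedback, $e^{\zeta t}h_t$ is a submartingale bounded in $L^2$, so $\sup_th_t$ is integrable and the equality passes to the limit.
\end{proof}

To prove non-existence it is therefore enough to exclude equilibria.

\subsection{Properties of equilibria with linear production}\label{ss:linear}

In this subsection we consider an equilibrium for data with $A,\kappa\in C^1$ and
\begin{equation}\label{eq:linear}
f(h)=h,\qquad a(v)=\frac{a_0}2\big((v-k_0)^2-k_0^2\big),\qquad a_0>0,\quad k_0\in[k_-,k_+).
\end{equation}
We assume $T\le T_0$, where $T_0$ is small. Here $T_0$ and the constants $c,C,C_1>0$ depend only on the parameters and on $\underline A,\overline A$. The function $F$ is positive and $C^1$ in $x$, and $F$ and $\partial_xF$ are locally bounded. We write $F_t$, $\partial_xF_t$ and $U_t$ for the values along the equilibrium path. Then
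\[
h_t=h_0\hat h_t\exp\int_0^ts_uF_u\ud u\ \ge\ h_0\hat h_t .
\]
Set $\alpha=(1-\sigma)A'/A$ and
\begin{align*}
Y_t&=\E_t\int_t^Te^{-\rho(u-t)}U_u\ud u,\\
p_t&=\E_t\int_t^Te^{-\rho(u-t)}U_u\Big(\alpha(x_u)+\beta\frac{\partial_xF_u}{F_u}+\eta\int_t^us_{u'}\,\partial_xF_{u'}\ud u'\Big)\ud u,\\
\Delta_t&=h_t^\eta\sup_{|x-x_t|\le1}\big(F^\beta+F^{\beta-1}|\partial_xF|\big)(t,x)\,
\Big(1+\int_0^t\sup_{|x-x_u|\le1}|\partial_xF(u,x)|\ud u\Big).
\end{align*}
The process $p$ is well defined when $\E\int_0^T\Delta_t\ud t<\infty$.

\begin{lemma}\label{lem:opt}
\begin{enumerate}
\item Let $t\le t'\le T$ and $\Phi\ge0$. Almost surely on the event that $F\ge\Phi$ on $[t,t']\times[x_t-1,x_t+1]$, we have $Y_t\ge c\,\Phi^\beta(t'-t)h_t^\eta$.
\item We have $F_tY_t\le2U_t$ almost everywhere on $\{s_t\le\frac12\}$.
\item If $\E\int_0^T\Delta_t\ud t<\infty$, then almost everywhere $v_t$ is the projection of $k_0+p_t/a_0$ onto $K$.
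\end{enumerate}
\end{lemma}

\begin{proof}
1. On an arbitrary event of $\mathcal F_t$, replace $s$ by $0$ after time $t$ and keep $v$. Optimality gives
\[
Y_t\ge c\,h_t^\eta\,\E_t\int_t^{t'}F_u^\beta(\hat h_u/\hat h_t)^\eta\ud u .
\]
The event $\{\sup_{u\in[t,T]}\epsilon|Z_u-Z_t|\le\frac12\}$ has probability at least $\frac12$ and is independent of $\mathcal F_t$ and $W$. On it $|x_u-x_t|\le1$, and the claim follows.

2. Replace $s$ by $s+\delta\ind_E$, where $E\subset\{s\le\frac12,\ |x|\le n\}$ is predictable. This multiplies $U_t$ by a factor whose derivative in $\delta$ is bounded for small $\delta$. Differentiating at $\delta=0$ and using Fubini's theorem, we get
\[
\eta\,\E\int_0^Te^{-\rho t}\ind_E\Big(F_tY_t-\frac{U_t}{1-s_t}\Big)\ud t\le0 .
\]
As $E$ and $n$ are arbitrary, the claim follows.

3. Let $v'$ be another control. Replace $v$ by $v+\delta(v'-v)$ and keep $s$. The position becomes $x^\delta_t=x_t+\delta\int_0^t(v'_u-v_u)\ud u$, with $|x^\delta_t-x_t|\le\delta$. The utility becomes
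\[
U^\delta_t=\frac{((1-s_t)h_t)^\eta}{1-\sigma}\,A(x^\delta_t)^{1-\sigma}F(t,x^\delta_t)^\beta
\exp\Big(\eta\int_0^ts_u\big(F(u,x^\delta_u)-F_u\big)\ud u\Big).
\]
Since $e^z\ge1+z$, the quotient $(U_t^\delta-U_t)/\delta$ is bounded below by a constant multiple of $-\Delta_t$. Optimality, Fatou's lemma and Fubini's theorem yield
\[
\E\int_0^Te^{-\rho t}\big(p_t-a_0(v_t-k_0)\big)(v'_t-v_t)\ud t\le0 .
\]
This inequality, for every $v'$, characterizes the projection.
\end{proof}

We next show that a large spillover makes the local stock of capital grow. Let $I$ be a compact interval, possibly a point; if $\inf\kappa>0$ we also allow $I=\R$. Put
\[
w_I(x)=\big(1-\operatorname{dist}(x,I)^3\big)_+^3,\qquad G_I(t)=\E[h_tw_I(x_t)],\qquad I^+=\{x:\operatorname{dist}(x,I)\le2\},
\]
and write $G_z$ for $G_{\{z\}}$. The function $w_I$ is $C^2$, and $F$ is bounded on its support. So It\^o's formula gives, for almost every $t$,
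\begin{equation}\label{eq:Ito}
G_I'(t)=\E\Big[h_t\Big((s_tF_t-\zeta)w_I+v_tw_I'+\tfrac{\epsilon^2}2w_I''\Big)(x_t)\Big].
\end{equation}

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item If $F\ge\Phi\ge0$ on $[t,t']\times I^+$, then
\[
G_I(t')\ge\tfrac12\exp\Big(\tfrac12\big(\Phi(t'-t)-C_1\big)_+\Big)G_I(t).
\]
In particular $G_I(t')\ge\frac12G_I(t)$ whenever $t'\ge t$.
\item If $F(t,x)\ge\lambda G_I(t)$ on $[0,T]\times I^+$ for some $\lambda>0$, then $\lambda G_I(t)\le C/(T-t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $u\in[t,t']$. On $\{w_I(x_u)>0\}$, Lemma~\ref{lem:opt}.1 gives $F_uY_u\ge c\,\Phi(t'-u)F_u^\beta h_u^\eta$, while $U_u\le CF_u^\beta h_u^\eta$. By Lemma~\ref{lem:opt}.2, $s_u>\frac12$ almost everywhere on this set as long as $\Phi(t'-u)\ge C_1$, with $C_1$ large.

We also have $\frac{\epsilon^2}2w_I''-k_+|w_I'|-\zeta w_I\ge-Cw_I$. Indeed, near the edge of the support $w_I''$ is positive and vanishes to first order, while $w_I'$ vanishes to second order. On the rest of the support $w_I$ is bounded below. Hence \eqref{eq:Ito} gives
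\[
G_I'(u)\ge\big(\tfrac12\Phi\ind_{\{\Phi(t'-u)\ge C_1\}}-C\big)G_I(u),
\]
and we integrate, using $e^{-CT_0}\ge\frac12$.

2. Suppose $G_I(t)>0$. Set $\Phi_n=2^{n-1}\lambda G_I(t)$, $t_0=t$ and $t_{n+1}=t_n+(C_1+3)/\Phi_n$. By point 1 and induction, as long as $t_n\le T$ we have $G_I(t_n)\ge2^nG_I(t)$ and $F\ge\Phi_n$ on $[t_n,T]\times I^+$. Since $G_I$ is bounded, some $t_n$ exceeds $T$. Thus $T-t\le4(C_1+3)/(\lambda G_I(t))$.
\end{proof}

\subsection{Sorting on short horizons}\label{ss:sorting}

We now consider a sequence of equilibria as in Subsection~\ref{ss:linear}, with $T\to0$. The data may vary along the sequence, but $k_0,\underline A,\overline A$ are fixed. From here on, all statements are meant for $T$ small enough. Constants do not depend on the index of the sequence, and $\asymp$ denotes equality up to such constants. We assume
\[
h_0=1,\qquad\P(x_0=0)\ge\tfrac12,\qquad0<\alpha\le C,\qquad|\alpha'|\le C\alpha,
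\]
and we write $\P_0=\P(\,\cdot\,|\,x_0=0)$. Let $\ell=\log\frac1T$, and let $R,L$ be numbers with
\[
R\asymp\ell^2/T,\qquad L\asymp R^2/T .
\]
Fix a constant $C_*\ge30/\sigma$ such that $C_*R^2\ge16\epsilon^2TL$, and set
\[
r=C_*R,\qquad T'=T-e^{-C_*L},\qquad S=\Big\{\sup_{t\le T}|x_t-x_0|\ge r\Big\}.
\]
Then $\P(S)\le2e^{-r^2/(8\epsilon^2T)}\le e^{-C_*L}$.

In both of our examples we will verify the following crude bounds, for all $t<T$, all $z\in\R$ and all events $E$:
\begin{equation}\label{eq:H1}
G_z(t)\le\frac{e^{2L}}{T-t},\qquad
\E[\Delta_t\ind_E]\le e^{8L}(T-t)^{\frac\sigma2-1}\P(E)^\sigma .
\end{equation}
We assume them in the rest of this subsection. They imply that $\mathcal R=\int_0^T\Delta_u\max\{\ind_S,\ind_{\{u>T'\}}\}\ud u$ has expectation at most $e^{-4L}$. By Doob's inequality, the event
\[
\cB=\Big\{\sup_{t\le T}\E_t\mathcal R>e^{-L}\Big\}\qquad\text{satisfies}\qquad\P(\cB)\le e^{-3L}.
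\]

\begin{lemma}\label{lem:cap}
Let $0\le t<t'\le T$, with $t'\ge T/2$ and $t'-t\ge e^{-C_*L}$. If $F\ge\Phi$ on $[t,t']\times[z-2,z+2]$, then $\Phi(t'-t)\le C(L+z^2/T)$.
\end{lemma}

\begin{proof}
Let $[t_1,t_2]$ be the middle third of $[t,t']$. Since $t_1\ge T/6$ and $h\ge\hat h$,
\[
G_z(t_1)\ge c\,\P\big(|\epsilon Z_{t_1}-z|\le\tfrac14\big)\ge e^{-C(1+z^2)/T}.
\]
By \eqref{eq:H1}, $G_z(t_2)\le e^{CL}$. We conclude by Lemma~\ref{lem:growth}.1 on $[t_1,t_2]$.
\end{proof}

Where the spillover is nearly flat, the velocity of an agent is governed by the amenity and by her own luck.

\begin{lemma}\label{lem:vel}
Suppose that on $[0,T']\times[-r-1,r+1]$
\begin{equation}\label{eq:H2}
c\le F\le C+\omega(t),\qquad|\partial_xF|\le g+\omega(t),
\end{equation}
where $0\le g\le C$ is a number, $\omega\ge0$ and $\int_0^{T'}\omega\ud t\le T^{20}$. Then, almost everywhere on $\{x_0=0,\ |x_t|\le r,\ t\le T'\}\setminus\cB$,
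\[
c\,\alpha(x_t)(T'-t)\hat h_t^\eta-e_t\le p_t\le C\alpha(x_t)T\hat h_t^\eta+e_t,
\qquad e_t=C(g+T^{10})T\hat h_t^\eta+Ce^{-L}.
\]
\end{lemma}

\begin{proof}
The integrands defining $Y_t$ and $p_t$ are bounded by $C\Delta_u$. So, outside $\cB$, the paths in $S$ and the times $u>T'$ contribute at most $Ce^{-L}$.

For the other paths and times, \eqref{eq:H2} gives $h_u\le2\hat h_u$ and $U_u\le C(1+\omega(u))\hat h_u^\eta$. Since $F^{\beta-1}\le C$, it also gives $U_u|\partial_xF_u|/F_u\le C(g+\omega(u))\hat h_u^\eta$. Moreover
\[
\E_t\hat h_u^\eta\le\hat h_t^\eta,\qquad
\E_t\big[\hat h_u^\eta\ind_{\{|x_u-x_t|>1\}}\big]\le Ce^{-c/T}\hat h_t^\eta .
\]
Hence $Y_t\le CT\hat h_t^\eta+Ce^{-L}$. The two terms of $p_t$ containing $\partial_xF$ are bounded by $e_t$, and so is the contribution of $\{|x_u-x_t|>1\}$ to $Y_t$ and to the remaining term of $p_t$.

On $\{|x_u-x_t|\le1\}$ we have $\alpha(x_u)\asymp\alpha(x_t)$. After enlarging the constant in $e_t$, we obtain
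\[
c\,\alpha(x_t)Y_t-e_t\le p_t\le C\alpha(x_t)Y_t+e_t .
\]
Finally, $Y_t\ge c(T'-t)\hat h_t^\eta$ by Lemma~\ref{lem:opt}.1.
\end{proof}

The last preliminary result says that if only rich agents move fast, then nearly all agents who get far are rich. Let $k=k_+-k_0$, and fix a threshold $m(u)=m_0+m_1u$ on $[0,1]$, with $m_0,m_1\ge0$. Take $t\le T$ and $y>0$ with $t\asymp T$, $y\asymp R$ and $y^2\le2\epsilon^2tL$. Put
\[
n=\frac{\ell^2}{\chi^2t}\asymp R,\qquad\varphi(u)=\frac{\chi W_{ut}}\ell,\qquad
\cT=\Big\{\sup_{u\le1}|\epsilon Z_{ut}-uy|\le\sqrt R\Big\}.
\]
By Schilder's theorem \cite[Theorem 5.2.3]{DZ}, $\varphi$ satisfies a large deviation principle in the space of continuous paths starting at $0$, with speed $n$ and good rate function $\cI(\psi)=\frac12\int_0^1\dot\psi^2$. We also use Varadhan's upper bound \cite[Section 4.3]{DZ}: if $\Psi$ is bounded and upper semicontinuous and $E$ is closed, then
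\[
\limsup\tfrac1n\log\E\big[e^{n\Psi(\varphi)}\ind_{\{\varphi\in E\}}\big]\le\sup_E(\Psi-\cI).
\]
Below, $|\{\psi\ge m\}|$ is the Lebesgue measure of the set $\{u\in[0,1]:\psi(u)\ge m(u)\}$.

\begin{proposition}\label{prop:sort}
Assume the following.
\begin{enumerate}
\item We have $ky/(\epsilon^2n)\to b>m_1^2/2$, and the functional $\cJ(\psi)=b\,|\{\psi\ge m\}|-\cI(\psi)$ has a positive supremum $j$.
\item For each $\delta>0$ and $T$ small, almost surely on $(\{x_0=0\}\cap\cT)\setminus\cB$ and for almost every $u\in[\delta,1]$,
\[
v_{ut}\ge k_0-\delta,\qquad
v_{ut}=k_+\ \text{ if }\varphi(u)>m(u)+\delta,\qquad
v_{ut}\le k_0+\delta\ \text{ if }\varphi(u)<m(u)-\delta .
\]
\end{enumerate}
Then $\P_0(\chi W_t\le m'\ell\mid x_t\ge y)\to0$ for every $m'<m(1)$.
\end{proposition}

\begin{proof}
Let $\pi=\exp\big(-\frac{y^2}{2\epsilon^2t}+\frac{k_0y}{\epsilon^2}\big)$. We have $\P_0(\cB)\le\pi e^{-L}$ and $L/n\to\infty$, so $\cB$ is negligible in the estimates below.

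\emph{Step 1.} We show that $\liminf\frac1n\log(\P_0(x_t\ge y)/\pi)\ge j$. Fix $\psi$ with $\cI(\psi)<\infty$ and $\delta>0$. On $(\cT\cap\{\|\varphi-\psi\|_\infty<\delta\})\setminus\cB$ we have, $\P_0$-almost surely,
\[
\frac1t\int_0^tv_u\ud u\ge\bar v:=k_0+k\,|\{\psi>m+2\delta\}|-C\delta .
\]
Consider the three independent events
\[
\{\|\varphi-\psi\|_\infty<\delta\},\qquad
\{0\le\epsilon Z_t-y+t\bar v\le t^2\},\qquad
\Big\{\sup_{u\le1}\epsilon|Z_{ut}-uZ_t|\le\tfrac12\sqrt R\Big\}.
\]
Their intersection lies in $\cT$, and outside $\cB$ it implies $x_t\ge y$. The first has probability at least $e^{-n\cI(\psi)-o(n)}$. The second has probability $\pi e^{(\bar v-k_0)y/\epsilon^2+o(n)}$. The probability of the third tends to one. Letting $\delta\to0$, we find that the lower limit is at least $b\,|\{\psi>m\}|-\cI(\psi)$. We apply this to $\psi(u)+\delta'u$ and let $\delta'\downarrow0$ to get the bound $\cJ(\psi)$.

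\emph{Step 2.} We show that
\[
\limsup\tfrac1n\log\big(\P_0(x_t\ge y,\ \varphi(1)\le m')/\pi\big)\le j':=\max_{\psi(1)\le m'}\cJ(\psi).
\]
Let $\mathrm d\Q/\mathrm d\P_0=\exp\big(\frac y{\epsilon t}Z_t-\frac{y^2}{2\epsilon^2t}\big)$. Under $\Q$ the law of $W$ is unchanged, and $\Q(\cT^c)\le2e^{-R/(2\epsilon^2t)}$. On $\{x_t\ge y\}$ we have $\epsilon Z_t\ge y-\int_0^tv_u\ud u$, so
\[
\frac{\mathrm d\P_0}{\mathrm d\Q}\le\pi\exp\Big(\frac y{\epsilon^2t}\int_0^t(v_u-k_0)\ud u\Big).
\]
The exponent is always at most $Cn$, so $\cT^c$ is negligible. On $\cT\setminus\cB$ it is at most $n\big(b\,|\{\varphi\ge m-\delta\}|+C\delta\big)$. The map $(\psi,\delta)\mapsto|\{\psi\ge m-\delta\}|$ is upper semicontinuous. By Varadhan's bound, the upper limit is at most
\[
\sup_{\psi(1)\le m'}\big(b\,|\{\psi\ge m-\delta\}|-\cI(\psi)\big)+C\delta .
\]
The level sets of $\cI$ are compact. So this quantity tends to $j'$ as $\delta\to0$, and the maximum defining $j'$ is attained.

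\emph{Step 3.} It remains to prove $j'<j$. Let $\psi$ attain $j'$. If $\psi<m$ everywhere, then $j'\le0<j$. Otherwise, let $u_0<1$ be the last point at which $\psi\ge m$, so that $\psi(u_0)=m(u_0)$. Replacing $\psi$ by $m$ on $[u_0,1]$ increases $\cJ$ by at least $(1-u_0)(b-m_1^2/2)>0$.
\end{proof}

We will apply the proposition to whole ranges of $(t,y)$, in which every sequence has a subsequence satisfying the hypotheses. The convergence is then uniform over the range.

\section{Existence and non-existence for the Mean Field Game}\label{sec:MFG}

\subsection{Existence of solutions}

\begin{theorem}\label{thm:ex}
Under Assumption~\ref{ass}, system \eqref{eq:MFG} has a solution whenever $eL_f\bar h\,T\,\Gamma_T\le1$. In particular:
\begin{enumerate}
\item For every $\nu\in(0,1)$ there is $\theta_0>0$, depending only on $\nu,\epsilon,\chi,|K|$ and an upper bound for $L_f\bar h$, with the following property. If $\kappa\ge\theta$ and $0<\theta\le\theta_0$, a solution exists for every $T\le\nu T_{|K|}(\theta)$.
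\item If $\log\kappa$ is Lipschitz, a solution exists for every sufficiently small $T$, even when $\inf\kappa=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\bar\Phi=e\bar h\Gamma_T$ in the definition of $\cQ$. For $\Phi\in\cQ$, let $(x,h)$ be the optimal process of Lemma~\ref{lem:HJB}, and let $\Psi(\Phi)=N_1/N_2$ be the spillover generated by its marginals. Since
\[
h_t\le\bar h\,e^{L_f\bar\Phi T}e^{\chi W_t}\le e\bar h\,e^{\chi W_t},
\]
we have $0\le\Psi(\Phi)\le\bar\Phi$.

The increments of $x$ and $h$ over $[t,t']$ are bounded in $L^2$ by $C|t-t'|^{1/2}$. So $N_1$ and $N_2$ are Lipschitz in $x$ and $\frac12$-H\"older in $t$. Also, $N_2$ is locally bounded away from zero, because $\kappa>0$ and $|x_t|\le|x_0|+k_+T+\epsilon|Z_t|$. None of these bounds involves the constants $c_n$, which can therefore be chosen so that $\Psi(\cQ)\subset\cQ$.

By Lemma~\ref{lem:HJB} and the uniform moment bounds, $\Psi$ is continuous. The Schauder--Tychonoff theorem gives a fixed point. The corresponding value function and flow of marginals solve \eqref{eq:MFG}, by Lemma~\ref{lem:HJB} and It\^o's formula.

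For point 1, note that $T\Gamma_T$ increases with $T$. At $T=\nu T_{|K|}(\theta)$, Lemma~\ref{lem:Gamma}.1 and \eqref{eq:balance} give $q\to1$ and $\log\Gamma_T\le(\nu^{3/4}+o(1))\ell$. Hence $T\Gamma_T\to0$ as $\theta\to0$. Point 2 follows from Lemma~\ref{lem:Gamma}.2.
\end{proof}

\subsection{Sharpness of the horizon}

\begin{theorem}\label{thm:ball}
Fix $\nu>1$ and $k_0\in[k_-,k_+)$, and let $k=k_+-k_0$. For every sufficiently small $\theta$ there are smooth data of the form \eqref{eq:linear}, with $h_0=1$, $1\le A\le3$ and $\theta\le\kappa\le1$, and with $\mu_0$ supported on two points, for which there is no equilibrium on $[0,\nu T_k(\theta)]$. In particular, \eqref{eq:MFG} has no solution on this interval.
\end{theorem}

\begin{proof}
Let $L=\log\frac1\theta$ and $T=\nu T_k(\theta)$. Choose $\delta_0\in(0,\frac14)$ with $(1-2\delta_0)^2\nu^{3/2}>(1+2\delta_0)^2$, and set
\[
R=(1-2\delta_0)\epsilon\sqrt{2TL},\qquad m_1=1+2\delta_0,\qquad\xi=\eta m_1\ell/R .
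\]
By \eqref{eq:balance}, $R$ and $L$ have the sizes required in Subsection~\ref{ss:sorting}. We take $r,T',S$ from there. Fix a smooth nonincreasing function $\phi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $z_*=4r+R$, the data are
\begin{gather*}
\kappa(z)=\theta+(1-\theta)\phi(|z|-4r),\qquad A(x)=2+\tanh(\xi x/2),\qquad a_0=\xi T,\\
\mu_0=(1-\theta)\delta_{(0,1)}+\theta\delta_{(z_*,1)} .
\end{gather*}
They satisfy the assumptions of \cite{GGZ}. Moreover $\alpha(x)\asymp\xi e^{-\xi|x|}$ and $|\alpha'|\le C\alpha$. The small group at $z_*$ is placed so that it sees the agents from the origin who have travelled beyond $R$. Suppose that equilibria exist along a sequence $\theta\to0$.

\emph{Step 1. Crude bounds.} We have $\theta M\le F\le M/\theta$ and $|\partial_xF|\le CF/\theta$. Lemma~\ref{lem:growth}.2 with $I=\R$ gives $M(t)\le C/(\theta(T-t))$. Therefore
\[
\Delta_t\le C\theta^{-6}h_t^\eta(T-t)^{-\beta}\Big(1+\log\frac T{T-t}\Big).
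\]
Since $G_z\le M$ and $\E[h_t^\eta\ind_E]\le M(t)^\eta\P(E)^{1-\eta}$, the bounds \eqref{eq:H1} hold.

\emph{Step 2. There is little capital far from the origin.} Put
\[
\Mo(t)=\theta M(t)+\E\big[h_t\ind_{\{2r\le|x_t|\le8r\}}\big].
\]
Let $|x-\frac{11}2r|\le2$. Then $\kappa(x-\cdot)$ equals $\theta$ on $[-r,r]$, so $N_2(u,x)\le2\theta+\P(S)\le3\theta$ for every $u$. It equals $1$ on the support of $w_{[2r,8r]}$. By Lemma~\ref{lem:growth}.1, for $u\ge t$ we get
\[
F(u,x)\ge\frac1{6\theta}\max\big\{\theta M(t),\,G_{[2r,8r]}(t)\big\}.
\]
We apply Lemma~\ref{lem:cap} on $[t,T]$, noting that $r^2/T\le CL$, and argue in the same way on the negative half-line. This gives
\begin{equation}\label{eq:out}
\Mo(t)\le\frac{C\theta L}{T-t}\quad\text{for }t\le T',\qquad\int_0^{T'}\Mo\ud t\le C\theta L^2 .
\end{equation}
The last quantity is smaller than any power of $T$.

\emph{Step 3. The spillover is flat near the origin.} Let $I=[-2r,2r]$ and $|x|\le2r+1$. Then $\kappa(x-\cdot)$ equals $1$ on $[-r,r]$ and equals $\theta$ outside $[-8r,8r]$. So $N_1\ge\frac12$, $N_2\ge\frac12$ and $N_1\le G_I+\Mo$. By \eqref{eq:Ito},
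\[
G_I'\le2(G_I+\Mo)G_I+C\Mo,\qquad G_I(0)\le1 .
\]
In view of \eqref{eq:out}, $G_I$ cannot reach the value $2$ before time $T'$. Thus $\frac12\le F\le4+2\Mo$ for these $x$ and for $t\le T'$.

If $|x|\le r+1$, then $\kappa'(x-y)\ne0$ only when $2r\le|y|\le8r$. Hence $|\partial_xN_1|\le C\Mo$ and $|\partial_xN_2|\le C\theta$. Since $\Mo\ge\theta/2$, we obtain $|\partial_xF|\le C\Mo$. This proves \eqref{eq:H2} with $g=0$ and $\omega=C\Mo$.

\emph{Step 4. Sorting.} Let $t_1=(1-2\delta_0)T$ and $t_2=(1-\delta_0)T$. We apply Proposition~\ref{prop:sort} with $t\in[t_1,t_2]$, $|y-R|\le3$ and $m(u)=m_1u$. We have $y^2\le2\epsilon^2tL$. By \eqref{eq:balance}, every limit point $b$ of $ky/(\epsilon^2n)$ satisfies
\[
b\ge\tfrac12(1-2\delta_0)^2\nu^{3/2}>\tfrac12m_1^2 ,
\]
and $\cJ(m)=b-m_1^2/2>0$. This is the first hypothesis.

On $\{x_0=0\}\cap\cT$ we have $x_{ut}=uR+O(\sqrt R)$. So $\alpha(x_{ut})\asymp\xi e^{-\eta\ell m(u)}$, which exceeds $T^3$. Outside $\cB$, Lemma~\ref{lem:vel} gives
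\[
c\,e^{\eta\ell(\varphi(u)-m(u))}-o(1)\le\frac{p_{ut}}{a_0}\le C\,e^{\eta\ell(\varphi(u)-m(u))}+o(1).
\]
The second hypothesis now follows from Lemma~\ref{lem:opt}.3. Therefore, uniformly in $t$ and $y$,
\begin{equation}\label{eq:sorted}
\P_0\big(\chi W_t\le(1+\delta_0)\ell\ \big|\ x_t\ge y\big)\to0 .
\end{equation}

\emph{Step 5. Conclusion.} Let $|x-z_*|\le2$ and $t\in[t_1,t_2]$. The function $\tilde\kappa(y)=\phi(x-y-4r)$ is an average of indicators of half-lines $[y',\infty)$ with $|y'-R|\le3$. Put $P=\E_{\P_0}\tilde\kappa(x_t)$. Since $R^2/(2\epsilon^2t)\le(1-2\delta_0)L$, we have
\[
P\ge\P(\epsilon Z_t\ge R+4)\ge\theta^{1-\delta_0}.
\]
Now $\phi(|x-y|-4r)\le\tilde\kappa(y)$, with equality for $y\le r$. So $N_2(t,x)\le2\theta+P\le2P$. By \eqref{eq:sorted} and $h\ge\hat h$,
\[
N_1(t,x)\ge c\,T^{-1-\delta_0}\big((1-o(1))P-\P_0(S)\big)\ge c\,T^{-1-\delta_0}P .
\]
Hence $F\ge cT^{-1-\delta_0}$ on $[t_1,t_2]\times[z_*-2,z_*+2]$. As $G_{z_*}(0)\ge\theta$, Lemma~\ref{lem:growth}.1 yields
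\[
G_{z_*}(t_2)\ge c\,\theta\exp(cT^{-\delta_0}).
\]
On the other hand, \eqref{eq:out} gives $G_{z_*}(t_2)\le\Mo(t_2)\le\theta T^{-5}$. This is a contradiction for small $T$. The last assertion follows from Lemma~\ref{lem:verif}.
\end{proof}

\begin{corollary}\label{cor:main}
For every choice of the parameters, $T^*(\theta)/T_{|K|}(\theta)\to1$ as $\theta\to0$. If only costs $a\ge0$ are admitted in the definition of $T^*(\theta)$, all limit points of this ratio lie in $[1,(|K|/k_+)^{2/3}]\subset[1,2^{2/3}]$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:ex}.1. The upper bounds follow from Theorem~\ref{thm:ball}, with $k_0=k_-$ in the first case and $k_0=0$ in the second.
\end{proof}

\subsection{The Gaussian kernel}

In the next example nothing depends on the horizon. The condition on $\eta$ holds, for instance, if $\gamma=\sigma=\frac12$, or if $\sigma\ge\frac23$.

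\begin{theorem}\label{thm:gauss}
Assume $\eta\le\frac13$, and let
\[
\kappa(z)=e^{-z^2/2},\quad f(h)=h,\quad a(v)=\frac{v^2}2,\quad
A(x)=\exp\int_0^x\frac{\mathrm dy}{(1+y^2)^{5/8}},\quad\mu_0=\delta_{(0,1)} .
\]
There is $T_1>0$ such that, for every $T\in(0,T_1]$, there is no equilibrium on $[0,T]$ and \eqref{eq:MFG} has no solution.
\end{theorem}

\begin{proof}
Suppose that equilibria exist along a sequence $T\to0$. Here $k_0=0$, $a_0=1$ and $\alpha(x)=(1-\sigma)(1+x^2)^{-5/8}$. We use Subsection~\ref{ss:sorting} with
\[
m_0=\frac9{4\eta}\ge\frac{27}4,\qquad m_1=0,\qquad
R=\frac{100\,\epsilon^2m_0^2}{k_+\chi^2}\,\frac{\ell^2}T,\qquad L=\frac{4R^2}{\epsilon^2T}.
\]

\emph{Step 1. Crude bounds.} For $|x-z|\le2$ we have $F\ge N_1\ge e^{-9/2}G_z$. By Lemma~\ref{lem:growth}.2, $G_z(t)\le C/(T-t)$ for every $z$. Summing over integer $z$, we get
\[
\E\big[h_te^{-|x-x_t|}\big]\le C/(T-t)\qquad\text{for every }x .
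\]
So $N_1\le C/(T-t)$, and by H\"older's inequality
\[
|\partial_xN_1|\le N_1^{1-\beta}\,\E\big[h_t\kappa(x-x_t)|x-x_t|^{1/\beta}\big]^\beta\le CN_1^{1-\beta}(T-t)^{-\beta}.
\]
Also $N_2\ge ce^{-x^2}$ and $|\partial_xN_2|\le1$. With $X=\sup_{t\le T}|x_t|$, it follows that
\[
\Delta_t\le Ch_t^\eta e^{CX^2}(T-t)^{-\beta}\Big(1+\log\frac T{T-t}\Big).
\]
Since $\eta+\beta+\sigma=1$, H\"older's inequality gives
\[
\E\big[h_t^\eta e^{CX^2}\ind_E\big]\le\E\big[h_te^{-|x_t|}\big]^\eta\,\E\big[e^{C'(1+X^2)}\big]^\beta\,\P(E)^\sigma .
\]
The middle factor is bounded for small $T$. This proves \eqref{eq:H1}.

\emph{Step 2. Capital has Gaussian tails.} Write
\[
F(u,x)=\frac{\E[h_ue^{xx_u-x_u^2/2}]}{\E[e^{xx_u-x_u^2/2}]}.
\]
Let $|y|\ge5$, $z=y/(\epsilon^2T)$, $|x-z|\le2$ and $u\ge t$. The denominator is at most $\exp\big(\frac{y^2}{2\epsilon^2T}+C|y|\big)$. The numerator is at least $\frac12G_y(t)\exp\big(\frac{4y^2}{5\epsilon^2T}-Cy^2\big)$. Lemma~\ref{lem:cap} on $[t,T]$ gives, for $t\le T'$,
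\[
G_y(t)\le\frac{C(L+y^2T^{-3})}{T-t}\exp\Big(-\frac{3y^2}{10\epsilon^2T}+Cy^2\Big)\le\frac{e^{-y^2/(4\epsilon^2T)}}{T-t}.
\]
In particular $\E[h_t\ind_{\{|x_t|\ge r/2\}}]\le e^{-cL}/(T-t)$.

We also need to control the agents who go far and then come back. Put
\[
S_t=\Big\{\sup_{u\le t}|x_u|\ge r\Big\},\qquad\Sigma(t)=\int_0^t\sup_{|x|\le r+1}F(u,x)\ud u,\qquad I=[-\tfrac r2,\tfrac r2].
\]
The weight $w_I$ vanishes at $\pm r$. So It\^o's formula, started at the first exit time from $(-r,r)$, shows that $\tilde G(t)=\E[h_tw_I(x_t)\ind_{S_t}]$ satisfies $\tilde G(0)=0$ and $\tilde G'\le\Sigma'\tilde G+Ce^{-cL}/(T-t)$. After decreasing $c$, we conclude that
\begin{equation}\label{eq:stray}
\E[h_t\ind_{S_t}]\le e^{\Sigma(t)}\frac{e^{-cL}}{T-t}\qquad\text{for }t\le T'.
\end{equation}

\emph{Step 3. A change of measure.} For given $(t,x)$, let $\Q$ have density proportional to $\kappa(x-\epsilon Z_t)$. Under $\Q$, the process $W$ is a Brownian motion independent of $Z$, and $\epsilon Z_t$ is Gaussian with mean $\bar y=x\epsilon^2t/(1+\epsilon^2t)$ and variance at most $\epsilon^2T$. Set $d_t=\int_0^tv_u\ud u$ and $\Lambda=\exp\big((x-\epsilon Z_t)d_t-d_t^2/2\big)$. The local average at $x$ is
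\[
\langle\,\cdot\,\rangle:=\frac{\E[\kappa(x-x_t)\,\cdot\,]}{N_2(t,x)}=\frac{\E_\Q[\Lambda\,\cdot\,]}{\E_\Q\Lambda},
\qquad\text{where}\quad|\log\Lambda|\le CT\big(1+|x|+|\epsilon Z_t-\bar y|\big).
\]
In this notation,
\begin{equation}\label{eq:cov}
F=\langle h_t\rangle,\qquad\partial_xF=\langle h_t(x_t-\bar y)\rangle-F\,\langle x_t-\bar y\rangle .
\end{equation}

\emph{Step 4. The spillover is flat near the origin.} Let $|x|\le r+1$ and $t\le T'$. Then $\Lambda$ and $1/\Lambda$ have norms at most $e^{C\ell^2}$ in $L^4(\Q)$. Consider the event
\[
\cG=\Big\{\sup_{u\le T}|\log\hat h_u|\le\tfrac12,\ |\epsilon Z_t-\bar y|\le1\Big\}\setminus(S_t\cup\cB).
\]
Since $\mathrm d\Q/\mathrm d\P\le e^{r^2}$ and $r^2=o(L)$, we have $\Q(\cG^c)\le e^{-c/T}$. Outside $S_t$ we have $\hat h_t\le h_t\le e^{\Sigma(t)}\hat h_t$. We use H\"older's inequality under $\Q$, except for the capital on $S_t$, for which we use \eqref{eq:stray} and $N_2\ge ce^{-x^2}$. With $\omega(t)=e^{-cL}/(T-t)$ and a smaller $c$, this gives
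\begin{equation}\label{eq:bad}
\big\langle(1+|x_t-\bar y|)\ind_{\cG^c}\big\rangle\le T^{10},\qquad
\big\langle h_t(1+|x_t-\bar y|)\ind_{\cG^c}\big\rangle\le e^{\Sigma(t)}\big(T^{10}+\omega(t)\big).
\end{equation}
On $\cG$ we have $e^{-1/2}\le h_t\le e^{1/2+\Sigma(t)}$ and $|x_t-\bar y|\le2$. Hence $\frac12\le F\le e^{\Sigma}(2+\omega)$. Thus $\Sigma'\le e^\Sigma(2+\omega)$, which gives $\Sigma(T')\le3T$. By \eqref{eq:cov}, $|\partial_xF|\le C(1+\omega)$. So \eqref{eq:H2} holds with $g=C$, and with $C\omega$ in place of $\omega$.

We now improve $g$. By Lemmas~\ref{lem:vel} and~\ref{lem:opt}.3, on $\cG$ we have $|v_u|\le|p_u|\le CT$ for almost every $u\le t$. Therefore, on $\cG$,
\[
d_t=O(T^2),\qquad\Lambda=1+O(T\ell^2),\qquad h_t=\hat h_t(1+O(T)).
\]
Under $\Q$, the variables $\epsilon Z_t-\bar y$ and $\hat h_t(\epsilon Z_t-\bar y)$ have mean zero and $L^2$ norm $O(\sqrt T)$. So $\cG$ contributes $O(T^{3/2}\ell^2)$ to each of the two averages in the formula for $\partial_xF$. Together with \eqref{eq:bad}, this proves \eqref{eq:H2} with $g=T^{7/5}$.

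\emph{Step 5. Sorting.} We apply Proposition~\ref{prop:sort} with $t\in[T/4,T/2]$ and $y\in[R/8,R]$. We have $y^2\le2\epsilon^2tL$, and every limit point $b$ is at least $\frac{100}{32}m_0^2$. The path $\psi(u)=m_0\min\{2u,1\}$ has $\cJ(\psi)=b/2-m_0^2>0$. This is the first hypothesis.

For $u\ge\delta$, on $\cT$ we have $x_{ut}\asymp R$. So $\alpha(x_{ut})=T^{5/4+o(1)}$, which is much larger than $g$. Outside $\cB$, Lemma~\ref{lem:vel} gives
\[
p_{ut}=T^{\eta(m_0-\varphi(u))+o(1)}+O(e^{-L}),
\]
and the second hypothesis follows from Lemma~\ref{lem:opt}.3. Let $E_t=\{\chi W_t\le\frac{13}2\ell\}$. Since $\frac{13}2<m_0$, we obtain $\P(E_t\mid x_t\ge y)\to0$, uniformly in $t$ and $y$.

\emph{Step 6. Conclusion.} Let $z=R/(\epsilon^2T)$, $|x-z|\le2$ and $t\in[T/4,T/2]$. In Step 3 we now have $\bar y=(1+o(1))Rt/T$ and $T|x|\le CR$. Hence
\[
\big\langle\ind_{\{x_t\notin[R/8,R]\}}\big\rangle\le e^{CR-cR^2/T}\to0 .
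\]
The function $\tilde\kappa(y)=\kappa(x-\min\{y,R\})\ind_{\{y\ge R/8\}}$ equals $\kappa(x-y)$ on $[R/8,R]$. It is nondecreasing, and is a positive mixture of indicators of half-lines $[y',\infty)$ with $y'\in[R/8,R]$. Moreover $\tilde\kappa(y)\le\kappa(x-y)+\ind_{\{y\ge x\}}$, and $\P(x_t\ge x)\le e^{-cx^2/T}=o(N_2)$. By Step 5,
\[
\E[\kappa(x-x_t)\ind_{E_t}]\le\E[\tilde\kappa(x_t)\ind_{E_t}]+o(N_2)\le o(1)\,\E\tilde\kappa(x_t)+o(N_2)=o(N_2).
\]
Thus $F\ge\frac12T^{-13/2}$ on $[T/4,T/2]\times[z-2,z+2]$. Lemma~\ref{lem:cap} then gives
\[
T^{-11/2}\le C(L+z^2/T)\le C\ell^4T^{-5},
\]
which is false for small $T$. The assertion on \eqref{eq:MFG} follows from Lemma~\ref{lem:verif}.
\end{proof}

\begin{remark}
Without our two restrictions on the data of \cite{GGZ}, a logarithmic horizon is impossible. Take data of the form \eqref{eq:linear}.

First, let the kernels in $N_1$ and $N_2$ be the constants $1$ and $\theta$, and let $h_0=1$. Then $F=M/\theta$. The proof of Lemma~\ref{lem:growth}.2 is unchanged, and it excludes equilibria for $C\theta<T\le T_0$.

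Second, suppose that only the second moment of $h_0$ is controlled. Take $\kappa=\theta+(1-\theta)\phi(|\cdot|-3)$ and $\mu_0=(1-\theta)\delta_{(0,1)}+\theta\delta_{(z,\theta^{-1/2})}$, so that $\E h_0^2\le2$. For $z$ large enough, $F\ge G_z/(3\theta)$ on $[z-2,z+2]$ and $G_z(0)=\sqrt\theta$. Lemma~\ref{lem:growth}.2 then excludes equilibria for $C\sqrt\theta<T\le T_0$.
\end{remark}

\begin{remark}
The radius of the ball in Theorem~\ref{thm:ball} is of order $L^{1/3}(\log L)^{2/3}$. For a ball of fixed radius, Theorem~\ref{thm:ex} gives the same lower bound on the horizon, but we have not proved that it is sharp in that case.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BN} A.~Bressan and K.~T. Nguyen. Generic properties of first order mean field games. arXiv:2210.14643, 2022.

\bibitem{CG} M.~Cirant and D.~Ghilli. Existence and non-existence for time-dependent mean field games with strong aggregation. \emph{Math. Ann.}, 383, 2022. arXiv:2011.00798.

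\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{Fr} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GGZ} D.~Ghilli, F.~Gozzi, and G.~Zanco. A mean field game model with non-local spatial interactions and resources accumulation. arXiv:2506.01200, 2025 (version of January 2026).

\bibitem{GRZ} D.~Ghilli, C.~Ricci, and G.~Zanco. A mean field game model for COVID-19 with human capital accumulation. arXiv:2206.04004, 2022.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{Ka} S.~Kaplan. On the growth of solutions of quasi-linear parabolic equations. \emph{Comm. Pure Appl. Math.}, 16:305--330, 1963.

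\bibitem{La} D.~Lacker. Mean field games via controlled martingale problems: existence of Markovian equilibria. \emph{Stochastic Process. Appl.}, 125:2856--2894, 2015.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{QZ} Z.~Qian and W.~Zheng. Sharp bounds for transition probability densities of a class of diffusions. \emph{C. R. Acad. Sci. Paris, Ser. I}, 335:953--957, 2002.

\bibitem{SA} S.~Sadeghi Arjmand. Mean field game model for human capital accumulation under budget constraints. arXiv:2608.24417, 2026.

\bibitem{Tr} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, paper no.~22, 2016.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}

\end{document}
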